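# A Square-Root Law for Collision-Free Learning with a Known Gap in Infrastructure-Less Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider $N$ users who share $K$ channels of unknown quality, cannot exchange messages and must not collide. They know $N$, their own ranks and a lower bound $\Delta$ on the gap between the $N$-th and $(N+1)$-th best channels, and they share a random seed. Let $h=\min(N,K-N)$. Sequential hopping finds the best channels after about $Kh/\Delta^2$ transmissions on wrong channels. We give an algorithm that, with high probability, never collides and needs only $\tilde O(K\sqrt h/\Delta^2)$. This is optimal up to logarithms when $h$ exceeds a constant times $\ln K$, $\Delta\le1/4$ and the failure probability is $1/K$. For a constant gap, the optimal collision-free regret at half load is therefore $\tilde\Theta(K^{3/2})$, against $\tilde O(K)$ with a central controller. Under the same conditions, the saving cannot be shared equally: sequential hopping is optimal, up to a logarithm, among collision-free algorithms that spread the loss evenly.**

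***Index Terms*— Infrastructure-less network, multi-player bandit, collision-free learning, lower bound, fairness.**

## I. Introduction

Battery-operated radios without a control channel must discover the best channels and divide them among themselves, while every collision wastes energy. Kumar *et al.* [1] remove collisions from the learning stage by letting all users hop sequentially through all channels. Each user then learns the whole spectrum, and the learning term of their regret bound is of order $N(K-N)/\Delta^2$, up to a logarithm. A controller that pools observations pays $N$ times less. Since a user needs only one good channel in the end, it is natural to ask how much of this duplicated learning is necessary. That question is the focus of this paper.

The musical chairs algorithm [2] and the algorithm of [3] also pay a term of order $NK/\Delta^2$. An asymptotic lower bound showing a cost of decentralization was claimed in [4], but its authors later found a mistake (see [3]). Indeed, [5], [6] match the centralized asymptotic regret by sending messages through deliberate collisions. Without collisions, and with ranks and shared randomness, [7] obtains regret $O(NK^{11/2}\sqrt{T\log T})$ over $T$ slots. In that setting, [8] determines the attainable dependence on the gap up to factors polynomial in $K$ and $\log T$, and obtains $\tilde O(NK^6/\Delta)$ for a prescribed gap. Its lower bound does not grow with the number of users. These works leave open how the cost of collision-free learning scales with the size of the network.

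We determine this scaling for ranked users with a shared seed and known $N$ and $\Delta$. The table gives the number of transmissions on wrong channels, omitting logarithms. The lower bounds assume $h\ge C_0\ln K$ for an absolute constant $C_0$, $\Delta\le1/4$ and failure probability at most $1/K$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Central controller | $(K-N)/\Delta^2$ | not studied here |
| Collision-free | $K\sqrt h/\Delta^2$ (Theorem 1) | matching (Theorem 2) |
| Collision-free, loss shared evenly | $Kh/\Delta^2$ (hopping as in [1]) | matching (Theorem 3) |

In our algorithm, users start in small random groups of channels. A user moves on to a larger group only if its final channel is still undetermined. The main difficulty is that the users who move on must explore channels occupied by others, who do not know who the explorers are.

The assignment rule combines dyadic matching, as in [9], with the random-permutation rule of Berger *et al.* [10], whose stability analysis we adapt. Our two safety margins are in the spirit of the padding in [7]. The lower bounds rest on the difficulty of counting good channels approximately, a single-learner problem studied in [11]. We need a multiplicative comparison of rare events, which we prove directly. The proof simulates noisy queries by exact ones (compare [12]) and compares binomial laws as in differential privacy [13].

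## II. Network Model

There are $K$ channels and $1\le N<K$ users, and time is slotted. The throughputs of channel $k$ are independent and identically distributed in $[0,1]$ with mean $\mu_k$, independently across channels. In slot $t$, user $u$ transmits on a channel $I_t^u$. If it is alone there, it receives and observes the throughput. Otherwise it receives nothing, and we set $C_t^u=1$. Our algorithm never uses the collision indicator $C_t^u$, while our lower bounds allow users to observe it.

Let $S$ be the set of the $N$ channels with the highest means, called the *top channels*. We consider instances satisfying
$$\min_{k\in S}\mu_k-\max_{k\notin S}\mu_k\ge\Delta,$$
with means otherwise arbitrary. As in [1], [2], the accuracy parameter $\Delta\in(0,1]$ is an input. As in [7], [8], users know $N$, have distinct ranks in $\{1,\dots,N\}$ and share randomness that is independent of the instance. We do not count the cost of establishing this common information. In particular, [1] also has to estimate $N$, and we compare only with its learning term.

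A transmission is *lost* if it collides or uses a channel outside $S$. Let $L_T$ be the number of lost transmissions in $T$ slots, and let
$$R_T=\sum_{t\le T}\Big(\sum_{k\in S}\mu_k-\sum_u\mu_{I_t^u}(1-C_t^u)\Big)$$
be the regret. In each slot, lost transmissions can be paired with the top channels that carry no successful transmission. Hence, with $\rho=\max_k\mu_k-\min_k\mu_k\le1$,
$$R_T\ge\Delta L_T,\qquad\text{and}\qquad R_T\le\rho L_T\ \text{ if no collision occurs.}\tag{1}$$

An algorithm has *guarantee* $(B,\delta)$ if, on every instance, with probability at least $1-\delta$, no collision ever occurs and $L_\infty\le B$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\ln(K/\delta)$.

## III. Proposed Algorithm

The algorithm uses a public assignment rule and runs in two phases, Local Hopping (LH) and Group Merging (GM). For $\delta\in(0,1)$, set
$$\Lambda=\lceil4\ln(2K/\delta)\rceil,\quad n=\lceil32\Lambda/\Delta^2\rceil,\quad H=200\Lambda^5,$$
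$$I=\max\{0,\lfloor\log_2(h/H)\rfloor\},\quad h_i=h/2^i,\quad b_i=\lfloor\sqrt{h_iH}\rfloor .$$
Then $h_I<2H$, and $h_i\ge H$ for $1\le i\le I$. Also,
$$\Lambda\ge6,\quad \ln K\le\Lambda/4,\quad I+1\le\log_2K\le\Lambda/2,\quad e^{-\Lambda}\le\frac{\delta}{16K^4}.\tag{2}$$

### A. Groups and the Assignment Rule

Take $K$ positions: one *home* for each user and $K-N$ *spares*. Together they form the group of depth $0$. Recursively split every group in two, down to depth $I$, dividing its homes and its spares as evenly as possible. Place the channels in the positions by a shared uniformly random bijection.

We identify a group $G$ with its set of channels, arranged in a fixed cyclic order. Its users are the $N_G$ owners of its homes. The largest size $K_i$ of a group of depth $i$ is at most $2K/2^i$. A group of depth $i\ge1$ has at least $\lfloor h_i\rfloor\ge b_i$ spares, and we designate $b_i$ of them as its *docks*.

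Let $w_0=0$ and $w_i=3\sqrt{h_i\Lambda}$ for $i\ge1$. The *window* of a group $G$ of depth $i$ is the set of integers $r\in[0,|G|]$ with $|r-N_G|\le w_i$.

*Lemma 1:* With probability at least $1-2Ke^{-\Lambda}$, the number $|S\cap G|$ lies in the window of $G$ for every group $G$.

*Proof:* The claim is certain at depth $0$. At depth $i\ge1$, the numbers of homes and spares are within $1$ of $N/2^i$ and $(K-N)/2^i$. So the mean $|G|N/K$ of $|S\cap G|$ is within $1$ of $N_G$.

The smaller of $S$ and its complement meets $G$ in a hypergeometric number of channels, with mean at most $2h_i$. The Chernoff bound also holds for sampling without replacement [14]. It shows that a deviation of $\sqrt{6h_i\Lambda}$ has probability at most $2e^{-\Lambda}$. Finally, $\sqrt{6h_i\Lambda}+1\le w_i$, and there are at most $K$ groups. ∎

For each group $F$ and each user of $F$, draw an independent, public, uniformly random preference order on $F$. Given a group $G$ and a set $X\subseteq G$, regarded as a guess for $S\cap G$, the following rule defines an *outcome* $a_u(G,X)$ for each user of $G$.

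1. A user whose home is in $X$ receives its home. The other users are *seekers*, and the spares in $X$ are *vacancies*.
2. Process the groups $F\subseteq G$, deepest first and ending with $G$. In $F$, the users take turns in order of rank. An unmatched seeker takes its most preferred unmatched vacancy of $F$, if there is one.
3. A seeker left unmatched receives the outcome $\bot$.

This rule is only a computation and involves no transmission. It has three immediate properties.

- **(P1)** Outcomes other than $\bot$ are distinct channels of $X$. Each is a spare or the user's own home.
- **(P2)** If $a_u(G,S\cap G)\ne\bot$, then it equals $a_u^*:=a_u([K],S)$.
- **(P3)** If $|X|=N_G$, then no outcome is $\bot$, since seekers and vacancies are equally numerous.

Thus $u\mapsto a_u^*$ is a bijection onto $S$. We call $a_u^*$ the *target* of $u$.

Order the channels by their true means, breaking ties by index, and let $G[r]$ be the $r$ best channels of $G$. Let $U_G$ be the set of users of $G$ for which $a_u(G,G[r])$ is not constant as $r$ ranges over the window. At depth $0$, this set is empty.

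*Lemma 2:* With probability at least $1-K^2e^{-\Lambda}$, every group $G$ of depth $i\ge1$ satisfies $|U_G|\le b_i/2$.

*Proof:* Condition on the placement of the channels. Run the rule in parallel on $X=G[r]$ and $X'=G[r+1]=X\cup\{k\}$. We claim that the unmatched elements of the two runs always differ in exactly one way: either the run on $X$ has one extra seeker, or the run on $X'$ has one extra vacancy.

This holds initially. Groups not containing $k$ behave identically in both runs. In a group $F$ containing $k$, a turn can differ only in the following cases.

1. The extra seeker takes a vacancy. That vacancy becomes the extra vacancy of the other run.
2. There is an extra vacancy and no common vacancy in $F$. A seeker takes it in the run on $X'$ and becomes the extra seeker of the run on $X$. No vacancy then remains in $F$.
3. There are an extra vacancy and $j\ge1$ common vacancies in $F$, and the seeker prefers the extra one. Its choice in the run on $X$ becomes the new extra vacancy.

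Each case preserves the claim. Cases 1 and 2 occur at most once each per group.

In the situation of case 3, the preference order has not been used before, so the choices differ with conditional probability $1/(j+1)$. Whether or not they differ, $j$ decreases by one. These conditional probabilities therefore sum to at most $\ln K$ per group. If $Z$ counts the occurrences of case 3, the exponential supermartingale bound gives
$$\mathbb E e^Z\le e^{(e-1)(I+1)\ln K}.$$
Hence $Z\le2(I+1)\ln K+\Lambda$ with probability at least $1-e^{-\Lambda}$.

A user with different outcomes either has home $k$ or had a differing turn. By (2), the number of such users is at most
$$1+2(I+1)+2(I+1)\ln K+\Lambda\le\Lambda^2 .$$
Take a union bound over the at most $K^2$ pairs $(G,r)$. Summing along the window gives $|U_G|\le2w_i\Lambda^2=6\sqrt{h_i\Lambda^5}\le b_i/2$. ∎

### B. LH Phase

The algorithm has rounds $I,I-1,\dots,0$, and a *sweep* of round $i$ lasts $K_i$ slots. Users are *active* until they *settle*. The LH phase is round $I$. Every user starts at home and hops sequentially through its depth-$I$ group for $n$ sweeps, without collisions.

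At the end of any round $i$, an active user $u$ applies the following *settling test* to its depth-$i$ group $G$. Let $\hat\mu_k^u$ be the average of its first $n$ observations of channel $k$ in that round. Let $\mathcal X_u(x)$ be the family of sets $X\subseteq G$ such that $|X|$ is in the window and
$$\hat\mu_k^u-\hat\mu_l^u\ge x\qquad\text{for all }k\in X,\ l\in G\setminus X.$$
A nonempty family *decides* user $v$ if $a_v(G,X)$ is one and the same channel for all $X$ in the family.

- If $\mathcal X_u(3\Delta/4)$ decides $u$, then $u$ settles on that channel.
- Otherwise $u$ stays active and records the set $W_u$ of users of $G$ not decided by $\mathcal X_u(\Delta/4)$.

A user that lacks observations or finds an empty family settles on its home. This will not happen on the good event.

*Lemma 3:* Suppose that $|S\cap G|$ is in the window and that all users applying the test in $G$ have estimation errors below $\Delta/8$. Then every user that settles does so on its target. If $A$ is the set of users of $G$ that stay active, then
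$$A\subseteq W_u\subseteq U_G\qquad\text{for every }u\in A.\tag{3}$$

*Proof:* For any two users $u,v$ applying the test, the triangle inequality gives
$$S\cap G\in\mathcal X_v(3\Delta/4)\subseteq\mathcal X_u(\Delta/4)\subseteq\{G[r]:r\text{ in the window}\}.$$
For the last inclusion, an estimated separation of $\Delta/4$ implies a strictly positive true separation.

The first relation and (P2) show that settling is correct. The second shows that a user who stays active is not decided by $\mathcal X_u(\Delta/4)$, so $A\subseteq W_u$. A user outside $U_G$ has a constant outcome over the window. The window contains $N_G$, so this outcome is a channel by (P3). By the third relation, that user is not in $W_u$. ∎

Thus each active user knows a short list containing all the other active users of its group, although the lists need not agree.

### C. GM Phase

This phase consists of rounds $i=I-1,\dots,0$. Let $G$ have depth $i$, and let $D$ be the set of the $2b_{i+1}$ docks of its two children. For each shift $s$, fix a public permutation $\pi_s$ of $G$ such that
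$$\pi_s(x)=x+s\ \text{ for }x\in D,\qquad \pi_s(x)=x\ \text{ for }x\notin D\cup(D+s),$$
where addition follows the cyclic order of $G$. To complete the definition, map $(D+s)\setminus D$ bijectively onto $D\setminus(D+s)$.

For every sweep, the shared randomness gives each user an independent uniform *draw* among the docks of its depth-$(i+1)$ group. Subroutine 1 describes the round. After round $0$, users remain on the channels on which they have settled.

**Subroutine 1** GM round $i$, for user $u$

```
1: for each of 4n sweeps do
2:     x = home of u
3:     if u is active and no other member of W_u has the same draw then
4:         x = the dock drawn by u
5:     else if u has settled on a channel outside D then
6:         x = that channel
7:     end if
8:     in slots s = 0, ..., K_i − 1 of the sweep, transmit on π_s(x)
9: end for
10: if u is active, apply the settling test in G
```

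Call the draws *good* if, in every GM round and every child group $F$ of that round, each $u\in U_F$ has at least $n$ sweeps in which no other member of $U_F$ has the same draw.

*Lemma 4:* Suppose that the draws are good, that the event of Lemma 2 holds, that (3) holds in every group of depth $i+1$, and that all settled users have settled on their targets. Then round $i$ has no collision, and each active user observes every channel of its depth-$i$ group at least $n$ times. At most $40Knb_{i+1}$ transmissions are lost.

*Proof:* In each sweep, the channels $x$ chosen in lines 2–7 are distinct. A home is chosen only by its owner, by (P1). A spare outside $D$ is chosen only by the user whose target it is. A dock is chosen only by active users of the child to which it belongs. Two such users cannot both choose it, since each is on the other's list by (3). As $\pi_s$ is a permutation of $G$, no collision occurs.

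An active user $u$ of a child $F$ belongs to $U_F$, and $W_u\subseteq U_F$. So it holds a dock in at least $n$ sweeps, and in each of them it visits all of $G$.

In any slot, a user of $G$ is on its target unless it is active or its target lies in $D\cup(D+s)$. There are at most $b_{i+1}$ users of the first kind and $4b_{i+1}$ of the second. Summing over groups and slots bounds the loss by
$$2^i\cdot5b_{i+1}\cdot4nK_i\le40Knb_{i+1}.\qquad∎$$

*Theorem 1:* For all $1\le N<K$, $\Delta\in(0,1]$ and $\delta\in(0,1)$, the proposed algorithm has guarantee $(B,\delta)$ with
$$B=100Kn\sqrt{hH}=O\!\left(\frac{K\sqrt h\,\ln^{7/2}(K/\delta)}{\Delta^2}\right).$$
On the same event, the regret is at most $\rho B$ at every horizon, and no transmission is lost after slot $16Kn$.

*Proof:* Condition on a placement and preferences for which the event of Lemma 2 holds. In each sweep, a member of $U_F$ has a draw different from those of all other members with probability at least $1/2$. By the Chernoff bound, this happens in fewer than $n$ of the $4n$ sweeps with probability at most $e^{-n/4}\le e^{-\Lambda}$. There are at most $K^2$ pairs of a user and a round. So the events of Lemmas 1 and 2 hold and the draws are good, except with probability at most $3K^2e^{-\Lambda}\le\delta/16$.

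Generate the observations from an independent sequence for each user, round and channel. This has the correct law, because no two collision-free transmissions share a channel and a slot. By Hoeffding's inequality, the averages of the first $n$ terms of all these sequences have errors below $\Delta/8$, except with probability at most $2K^3e^{-\Lambda}\le\delta/16$.

On these events, apply Lemmas 3 and 4 alternately, starting after the LH phase. No collision occurs, and users settle only on their targets. Since $U_{[K]}=\emptyset$, all users have settled after round $0$. The total duration is at most $\sum_i4nK_i\le16Kn$.

A slot without collisions loses at most $h$ transmissions. The LH phase therefore loses at most $hnK_I\le2Knh_I\le2Kn\sqrt{2hH}$. By Lemma 4,
$$L_\infty\le Kn\sqrt{hH}\Big(2\sqrt2+40\sum_{i\ge0}2^{-(i+1)/2}\Big)\le100Kn\sqrt{hH}.$$
The regret bound follows from (1). ∎

A short seed suffices, by Newman's argument [15]. The events required of the shared randomness depend on the instance only through the order of the channels. Sample $s\ge4K^2/\delta$ seeds independently. For a fixed order, more than $\delta s/2$ of them fail with probability at most $2^{-\delta s/2}<1/K!$. Hence some list works for all orders, and $O(\log(K/\delta))$ shared bits select a seed from it.

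## IV. Lower Bounds and Analysis

Throughout this section, $\Delta\le1/4$ and $h\ge C_0\ln K$. Set
$$m=\Big\lfloor\tfrac1{30}\sqrt{h/\ln K}\Big\rfloor,\quad \nu=\Big\lceil\frac1{72\Delta^2}\Big\rceil,\quad \tau=\Big\lfloor\frac{\nu K}{12}\Big\rfloor,\quad d=K-N,$$
where $C_0$ is large enough that $m\ge16$.

The hard instances have Bernoulli channels. Fix $m$ *medium* channels with mean $1/2$. Every other channel is *high*, with mean $1/2+\Delta$, or *low*, with mean $1/2-\Delta$. We use two distributions over instances.

- Under $\mathbb P_-$, a uniformly random set of $N-m$ non-medium channels is high. The medium channels are top channels.
- Under $\mathbb P_+$, a uniformly random set of $N$ non-medium channels is high. The medium channels are not top channels.

All these instances have gap $\Delta$ and range $\rho=2\Delta$. To know whether a medium channel should be used, a user must count the high channels to within $m$.

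Give each user its own independent sample sequence for each channel. Its *solo run* is the execution of its algorithm on these sequences, with the feedback "no collision" in every slot. The real run agrees with the solo run until that user first collides.

*Lemma 5:* For each user $u$ one can define a time $\sigma_u\le\infty$ and an event $E_u$, with $\mathbb P_-(E_u)\ge1-4/K^2$, such that the following hold.

(a) On $E_u$, we have $\sigma_u>\tau$. If moreover $\sigma_u<\infty$, the solo run transmits at least $\nu d/6$ times on low channels.

(b) If $M_{u,t}$ is the event that the solo run uses a medium channel in slot $t$, then
$$\mathbb P_+(M_{u,t})\ge\tfrac12\,\mathbb P_-(M_{u,t}\cap E_u\cap\{t<\sigma_u\}).$$

*Proof:* The Kullback–Leibler divergence between one high and one low sample is at most $16\Delta^2$. By Pinsker's inequality, the two laws of the first $\nu-1$ samples are within total variation distance $1/3$. They can thus be written as $\frac23\lambda+\frac13\lambda_{\rm high}$ and $\frac23\lambda+\frac13\lambda_{\rm low}$, with a common law $\lambda$.

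Accordingly, *mask* each non-medium channel independently with probability $2/3$. Draw its first $\nu-1$ samples from $\lambda$ if it is masked, and from the remaining component otherwise. A masked channel is *opened* when the solo run uses it for the $\nu$-th time. Let $Q$ count the heads among independent fair coins, one per masked channel. Define $\sigma_u$ as the slot in which a $(Q+1)$-th masked channel is opened.

We construct a *view* that determines the run before $\sigma_u$. First disclose the algorithm's randomness, the medium samples, the masks, $Q$ and the first $\nu-1$ samples of every masked channel. All of these are independent of the labels "high" and "low". Then divide the non-medium channels into three classes.

1. For the unmasked channels, disclose the labels and the entire sample sequences.
2. Do the same for the first $Q$ masked channels to be opened, in order. If fewer are ever opened, complete the class with the remaining masked channels of lowest index.
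3. Leave all other channels hidden.

Each disclosed channel is chosen as a function of what was disclosed before it. The disclosed labels are therefore draws without replacement. The class sizes are multinomial with equal probabilities and are independent of the sequence of draws. So the counts of high and low channels in the classes have the same law as if each channel chose its class independently and uniformly.

Put $a=N-m\ge h/2$. Let $X$ be $a$ minus the number of disclosed high channels, and let $Y$ be $d$ minus the number of disclosed low channels. Let $Y'$ be the number of low channels in class 2. Under $\mathbb P_-$,
$$X\sim{\rm Bin}(a,\tfrac13),\quad Y,Y'\sim{\rm Bin}(d,\tfrac13),\quad Q\sim{\rm Bin}(K-m,\tfrac13).$$
With $\eta=6\sqrt{(\ln K)/h}$, define $E_u$ by
$$X\le(1+\eta)\frac a3,\quad Y\ge(1-\eta)\frac d3,\quad Y'\ge\frac d6,\quad Q\ge\frac K{12}.$$
By the Chernoff bound, each inequality fails with probability at most $K^{-2}$. Opening a channel takes $\nu$ transmissions, so $\sigma_u\ge\nu(Q+1)$. If $\sigma_u<\infty$, all channels of class 2 have been opened. This proves (a).

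The two laws of the view differ only in the probability of the disclosed label sequence. The likelihood ratio of $\mathbb P_+$ to $\mathbb P_-$ is thus
$$\frac{\binom{X+Y}{X+m}\big/\binom{a+d}{a+m}}{\binom{X+Y}{X}\big/\binom{a+d}{a}}=\prod_{j=1}^m\frac{Y-j+1}{d-j+1}\cdot\frac{a+j}{X+j}.$$
On $E_u$, each factor is at least
$$\frac{1-\eta-3m/d}{1+\eta+3m/a}\ge1-2\eta-\frac{9m}h .$$
The product is at least $1-2\eta m-9m^2/h\ge1/2$. The event $M_{u,t}\cap E_u\cap\{t<\sigma_u\}$ is determined by the view, which proves (b). ∎

The comparison in (b) is multiplicative. It can therefore be summed over all users, even though each of them may use a medium channel only rarely.

*Theorem 2:* Let $\Delta\le1/4$ and $h\ge C_0\ln K$. Suppose that, on each hard instance, the expected number of users that collide in the first $\tau$ slots is at most $m/8$. Then $\mathbb EL_\tau\ge3m\tau/16$ on some hard instance. Consequently, every guarantee $(B,\delta)$ with $\delta\le1/K$ satisfies
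$$B\ge\frac{m\tau}8=\Omega\!\left(\frac{K\sqrt h}{\Delta^2\sqrt{\ln K}}\right).$$

*Proof:* Let $V$ be the number of users that collide by slot $\tau$. For $t\le\tau$, let $Z_t$ be the number of solo runs on medium channels, and let $\ell_t$ be the number of lost transmissions. Summing Lemma 5 over users gives
$$2\,\mathbb E_+Z_t\ge\mathbb E_-Z_t-4N/K^2\ge\mathbb E_-Z_t-1.$$

The real number of users on medium channels is within $V$ of $Z_t$. Under $\mathbb P_-$, there are only $N-m$ other top channels, so $\ell_t\ge m-Z_t-V$. Under $\mathbb P_+$, every transmission on a medium channel is lost, so $\ell_t\ge Z_t-V$. Hence
$$\mathbb E_-\ell_t+2\,\mathbb E_+\ell_t\ge m-1-\frac{3m}8\ge\frac{9m}{16}.$$
Summing over $t\le\tau$ proves the first claim.

A guarantee with $\delta\le1/K$ gives $\mathbb EV\le\delta N\le m/8$ and $\mathbb EL_\tau\le B+\tau$. Therefore $B\ge(3m/16-1)\tau\ge m\tau/8$. ∎

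In the undetectable-collision model of [8], real and solo runs always coincide. There, the bound on $\mathbb EL_\tau$ holds with no restriction on collisions.

Our algorithm saves by placing most of the exploration on a few users. The next theorem shows that such inequality is necessary.

*Theorem 3:* Let $\Delta\le1/4$, $h\ge C_0\ln K$ and $\delta\le1/K$. No algorithm ensures on every instance, with probability at least $1-\delta$, that no collision occurs and every user loses fewer than
$$\beta=\frac{K-N}{432\Delta^2}$$
transmissions in total. Consequently, if on the event of a guarantee $(B,\delta)$ no user loses more than $\kappa$ times the average, then
$$B\ge\frac{N(K-N)}{432\,\kappa\Delta^2}.$$

*Proof:* Suppose that such an algorithm exists. Under $\mathbb P_-$, its success event and all the events $E_u$ hold together with probability at least $1-5/K\ge1/2$. On this intersection, real and solo runs coincide. Since $\nu d/6\ge\beta$, Lemma 5(a) forces $\sigma_u=\infty$ for every $u$.

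At most $N\beta$ transmissions are lost on this event, so the medium channels are used at least $mT-N\beta$ times in the first $T$ slots. Lemma 5(b) now gives
$$\sum_{t\le T}\sum_u\mathbb P_+(M_{u,t})\ge\frac{mT-N\beta}4 .$$

Under $\mathbb P_+$, the solo runs use medium channels at most $N\beta$ times on the success event, and at most $NT$ times otherwise. The left side is thus at most $N\beta+\delta NT\le N\beta+T$. Letting $T\to\infty$ gives $m\le4$, a contradiction.

For the last claim, every user loses at most $\kappa B/N$ on the event of the guarantee. This quantity must be at least $\beta$. ∎

Sequential hopping matches Theorem 3 up to a logarithm, with $\kappa=1$. In $n$ sweeps over all channels, each user loses exactly $n(K-N)$ transmissions and learns $S$ with high probability. The users can then rotate through $S$ according to their ranks. The learning term of [1] is therefore essentially optimal for users who share the cost equally.

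A central controller can instead sample every channel $n$ times in $n\lceil K/N\rceil$ collision-free slots. It loses at most $hn\lceil K/N\rceil\le4n(K-N)$ transmissions. By Theorem 2, learning without messages or collisions costs at least $\tilde\Omega(\sqrt h)$ times more.

*Corollary 1:* Let $\Delta\le1/4$, $h\ge C_0\ln K$ and $2\Delta\le\rho_0\le1$. Consider instances with gap at least $\Delta$ and range at most $\rho_0$. The smallest horizon-free regret bound that holds, together with the absence of collisions, with probability at least $1-1/K$ lies between
$$\tilde\Omega\big(K\sqrt h/\Delta\big)\quad\text{and}\quad\tilde O\big(\rho_0K\sqrt h/\Delta^2\big).$$
It is $\tilde\Theta(K\sqrt h/\Delta)$ when $\rho_0=O(\Delta)$. For constant $\Delta$, it is $\tilde\Theta(K\sqrt h)$ with no restriction on the range.

*Proof:* Combine (1) with Theorems 1 and 2. The proof of Theorem 2 uses only instances of range $2\Delta$. ∎

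The computation is polynomial in $K$ per settling test. The candidate sets are prefixes of the user's estimated order, so it evaluates the assignment rule at most $|G|+1$ times. The constants and logarithms are not optimized, and the GM phase is empty unless $h\ge2H$. These results concern scaling in large networks, and we claim no gain at the sizes simulated in [1].

## V. Conclusions and Future Directions

For ranked users with a shared seed and known $N$ and $\Delta$, and under the conditions of Section IV, collision-free learning at confidence $1-1/K$ costs $\tilde\Theta(K\sqrt h/\Delta^2)$ lost transmissions. Requiring an even division of the loss raises this to $\tilde\Theta(Kh/\Delta^2)$, which sequential hopping attains.

Our regret bounds still differ by a factor $\rho_0/\Delta$ when the range of the means is much larger than the gap. We also leave open whether the square-root law can be attained with an unknown gap or without any shared randomness.
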